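# The exact learning rate of Laplacian regularized least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Laplacian regularized least squares regression uses unlabeled data through a graph penalty. Cao and Chen bounded its generalization error under a source condition and a covering number condition, but in their bound the unlabeled data do not affect the rate. Under the same conditions, with covering exponent less than 2, we determine the worst-case expected error of the best tuned algorithm up to constant factors, jointly in the numbers of labeled and unlabeled points. In an explicit range of exponents it is smaller, by a power of the number of labels, than that of regularized least squares. We also show that deleting suitable edges of the graph gives the minimax rate for all the exponents considered.

**Keywords** semi-supervised learning, graph Laplacian, covering number, learning rate, lower bound

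**MSC(2020)** 62G08, 68T05

## 1 Introduction

In many regression problems inputs are plentiful and labels are scarce. The Laplacian regularized least squares algorithm (LapRLS) of Belkin, Niyogi and Sindhwani [1] is a standard method for this situation. It adds to regularized least squares (RLS) a penalty built from a graph on $l$ labeled and $u$ unlabeled points. A basic question is whether this penalty makes learning faster.

Cao and Chen [4] studied this question for bounded outputs, a regression function of regularity $0<\alpha\le1$, and a kernel with covering exponent $s$. Their Theorem 5.6 bounds the excess generalization error by a quantity of order $l^{-\alpha/((1+\alpha)(1+s))}$, from which the unlabeled data subtract a term of lower order. (We read the norm in their (5.6) as squared, as in their Corollary 5.4.) Later analyses of multi-penalty schemes [9, 15] recover optimal rates that RLS also attains. For RLS itself, Lin et al. [12] obtained the rate $\epsilon_1$ up to a logarithmic factor, where

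$$\epsilon_0=l^{-2\alpha/(2\alpha+s)},\qquad \epsilon_1=\max\{\epsilon_0,\ l^{-\alpha}\}.$$

This equals the minimax rate $\epsilon_0$ only if $\alpha+s/2\ge1$. Faster rates below that threshold are known under additional embedding assumptions [8, 18], or when the learner chooses which points to label [14]. Methods that give the unlabeled points the label zero were shown to be optimal when $\alpha+s>1$ [2, 5]. In a different model, Lafferty and Wasserman [11] found that Laplacian regularization does not improve rates.

In this paper we find the exact rate of LapRLS. Put $n=l+u$ and

$$\epsilon_2=\max\{l^{-\beta},\ n^{-\alpha/(2-\alpha)}\},\qquad \beta=\frac{\alpha}{\alpha+s+\alpha(1-3s/2)_+}.$$

Our main result, Theorem 6.3, says that for $0<s<2$ the worst-case expected error of the best tuned algorithm has order

$$\min\{\epsilon_1,\epsilon_2\}.$$

The algorithm is exactly the one studied in [4], and there is no logarithmic gap. The corresponding order for RLS is $\epsilon_1$. Hence the graph penalty improves the rate precisely when $\beta>\alpha$ and $u/l^{2-\alpha}\to\infty$. Theorem 6.4 shows further that the same scheme on a subgraph attains $\epsilon_0+n^{-\alpha}$, and that no graph does better. For example, let $\alpha=s=1/10$ and let $u$ be large. The exponent of $1/l$ is about $0.083$ in [4], $0.1$ for RLS, $0.351$ for LapRLS, and $2/3$ on the subgraph.

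Our approach is to use the graph penalty to control the estimator on the small part of the input space that the labeled sample misses. It is known that least squares suffers from points of large leverage [21], and that unlabeled data can be used to penalize erratic predictions [17]. We work with the operator method [6] and with exchangeability of leverage scores, as in [7, 13]. The new steps are a bound for the manifold error that is quadratic in the graph parameter, a trace estimate mixing the empirical and the true covariance operators, and examples showing that each resulting term is necessary.

## 2 The LapRLS algorithm

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times\mathbb R$ with marginal $\rho_X$. We observe independent samples $(x_i,y_i)_{i\le l}$ from $\rho$ and $(x_i)_{l<i\le n}$ from $\rho_X$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, unit ball $B_1$, and $\kappa^2=\sup_xK(x,x)$. Write $K_x=K(x,\cdot)$ and $k_i=K_{x_i}$.

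The edge weights are $W_{ij}=W(x_i,x_j)$, where $W$ is symmetric and measurable and $0<w\le W\le1$. This includes the Gaussian weights $\exp\{-\|x-x'\|^2/2\sigma^2\}$ of [4]. The bilinear form of the unnormalized graph Laplacian, divided by $n^2$, is

$$Q(f,g)=\frac1{2n^2}\sum_{i,j=1}^nW_{ij}(f(x_i)-f(x_j))(g(x_i)-g(x_j)),\qquad Q(f)=Q(f,f).$$

For $\tau\ge0$ and $\lambda>0$ (called $\lambda_1$ and $\lambda_2$ in [4]), LapRLS returns

$$f_z=\arg\min_{f\in\mathcal H_K}\ \frac1l\sum_{i=1}^l(f(x_i)-y_i)^2+\tau Q(f)+\lambda\|f\|_K^2.\tag{2.1}$$

The minimizer lies in the span of $k_1,\dots,k_n$. The case $\tau=0$ is RLS.

For $m\in\{l,n\}$ put $\langle f,g\rangle_m=\frac1m\sum_{i\le m}f(x_i)g(x_i)$, with seminorm $\|\cdot\|_m$, and put $|g|_m=\frac1m\sum_{i\le m}|g(x_i)|$. When $W\equiv1$, $Q$ is the empirical variance. Therefore

$$w(\|g\|_n^2-|g|_n^2)\le Q(g)\le\|g\|_n^2.\tag{2.2}$$

Define a positive operator $A$ on $\mathcal H_K$ by

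$$\|g\|_A^2:=\langle Ag,g\rangle_K=\|g\|_l^2+\tau Q(g)+\lambda\|g\|_K^2.$$

Then $f_z=\frac1l\sum_{i\le l}y_iA^{-1}k_i$.

## 3 Problem setting

Let $f_\rho(x)=E(y\mid x)$, and let $\|\cdot\|_2$ be the norm of $L^2_{\rho_X}$. The excess generalization error of $f_z$ is $\|f_z-f_\rho\|_2^2$. Let $S_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. Fix $M,R>0$ and $0<\alpha\le1$, and let $\mathcal P$ be the set of all $\rho$ such that

$$|y|\le M\ \text{almost surely},\qquad f_\rho=S_K^{\alpha/2}g_\rho\ \text{ with }\|g_\rho\|_2\le R.$$

We assume that the covering numbers $\mathcal N(\eta)$ of $B_1$ in the supremum norm satisfy

$$\log\mathcal N(\eta)\le C_0\eta^{-s},\qquad \eta>0.\tag{3.1}$$

These are the hypotheses of [4], except that $f_\rho$ is allowed to be constant. We take $0<s<2$, the range in which (3.1) gives faster eigenvalue decay than boundedness of $K$ alone. We study

$$\mathcal R(\tau,\lambda)=\sup_{\rho\in\mathcal P}E\|f_z-f_\rho\|_2^2.$$

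Throughout, $p=s/2$ and $q=p/(1-p)$. The positive constants $c,C$ depend only on $\alpha,s,C_0,\kappa,w,M,R$. For a finite measure $\nu$ on $X$ let $T_\nu=\int K_x\otimes K_x\,d\nu(x)$, an operator on $\mathcal H_K$. Write $T=T_{\rho_X}$, and $T_m=\frac1m\sum_{i\le m}k_i\otimes k_i$ for $m\in\{l,n\}$. The operator order is denoted by $\preceq$.

Let $f_\lambda$ minimize $\|f-f_\rho\|_2^2+\lambda\|f\|_K^2$ over $\mathcal H_K$, and put $r=f_\rho-f_\lambda$. By the spectral theorem,

$$\|r\|_2^2+\lambda\|f_\lambda\|_K^2=\lambda\langle(S_K+\lambda)^{-1}f_\rho,f_\rho\rangle_2\le R^2\lambda^\alpha.\tag{3.2}$$

We use the following versions of the *regularization error*, the *manifold error* and the *sample error*:

$$\mathcal D=\|r\|_l^2+\tau\|r\|_n^2+\lambda\|f_\lambda\|_K^2,\qquad \mathcal M=\sup_{0\ne g\in\mathcal H_K}\frac{\tau^2Q(f_\rho,g)^2}{\|g\|_A^2},\qquad \mathcal S=\frac{\operatorname{tr}(TA^{-1})}l.$$

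**Proposition 3.1.** *Let the weights be symmetric, lie in $[0,1]$ and depend only on the inputs. Then $f_z-f_\rho=b+v-r$, where $\|b\|_A^2\le2\mathcal D+2\mathcal M$. Conditionally on the inputs, $E\|v\|_2^2\le M^2\mathcal S$, and for $t\ge1$ we have $\|v\|_2^2\le Ct\mathcal S$ with probability at least $1-e^{-t}$. Moreover,*

$$\mathcal M\le\tau Q(f_\rho)\le M^2\tau,\qquad \|f_z-f_\rho\|_2^2\le C(1+1/\lambda).\tag{3.3}$$

*Proof.* Put $v=\frac1l\sum_{i\le l}(y_i-f_\rho(x_i))A^{-1}k_i$ and $b=f_z-f_\lambda-v$. Then

$$\langle Ab,g\rangle_K=\langle r,g\rangle_l+\tau Q(r,g)-\lambda\langle f_\lambda,g\rangle_K-\tau Q(f_\rho,g).$$

Taking $g=b$ and using the Cauchy–Schwarz inequality gives $\|b\|_A\le\sqrt{\mathcal D}+\sqrt{\mathcal M}$.

Given the inputs, the summands of $v$ are independent and centered. Since $T_l\preceq A$,

$$\frac1{l^2}\sum_{i\le l}\|A^{-1}k_i\|_2^2=\frac1l\operatorname{tr}(TA^{-1}T_lA^{-1})\le\mathcal S.$$

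This bounds the second moment, and the bounded differences inequality gives the tail bound.

The first part of (3.3) follows from the Cauchy–Schwarz inequality for $Q$. The second follows from $\lambda\|f_z\|_K^2\le M^2$, obtained by comparison with $f=0$ in (2.1). □

## 4 Estimates for the regularization and manifold errors

We first compare empirical and true norms. For a fixed nonempty set $I\subset\{1,\dots,n\}$ let

$$U_I=\sup_{g\in B_1}\sum_{i\in I}\Big(\tfrac12\|g\|_2^2-g(x_i)^2\Big)\ge0.$$

By definition,

$$T\preceq\frac2{|I|}\Big(\sum_{i\in I}k_i\otimes k_i+U_I\Big).\tag{4.1}$$

The next proof uses a self-bounding argument in the manner of Rudelson [16].

**Lemma 4.1.** *For $t\ge1$, $\operatorname{Prob}\{U_I>Ct\}\le e^{-t}$. Also $E(U_I\mid x_i)\le C$ for every $i\le n$.*

*Proof.* Let $m=|I|$, $\mu>0$, $\mathcal G=\{g:\|g\|_2^2+\mu\|g\|_K^2\le1\}$, and

$$Z=\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i\in I}g(x_i)^2-\|g\|_2^2\Big|.$$

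For $g,g'\in\mathcal G$, the empirical $L^2$ distance between $g^2$ and $g'^2$ is at most $2\sqrt{1+Z}\,\|g-g'\|_\infty$. We have $\mathcal G\subset\mu^{-1/2}B_1$, and $\int_0^\kappa\sqrt{\log\mathcal N(\eta)}\,d\eta\le C$ because $s<2$. Symmetrization and Dudley's entropy bound therefore give

$$EZ\le C\sqrt{(1+EZ)/(m\mu)}.$$

Both $\|g^2\|_\infty$ and $Eg^4$ are at most $a=\kappa^2/\mu$ on $\mathcal G$. Talagrand's inequality [3, Chapter 12] gives $Z\le2EZ+C(\sqrt{at/m}+at/m)$ with probability at least $1-e^{-t}$. Take $\mu=C't/m$ with $C'$ large. Then $Z\le1/2$ on this event, and homogeneity gives $U_I\le m\mu/2$.

Hence $EU_I\le C$. Changing one input changes $U_I$ by at most $\kappa^2$, which proves the last claim. □

**Proposition 4.2.** *If $\tau\le1$, then $E[(1+U_I)\mathcal D]\le C\lambda^\alpha$. If also $t\ge1$ and $t/l\le\lambda\le1$, then $\mathcal D\le C\lambda^\alpha$ with probability at least $1-2e^{-t}$.*

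*Proof.* Lemma 4.1 gives $E[(1+U_I)r(x_i)^2]\le C\|r\|_2^2$, so the first claim follows from (3.2). For $\lambda\le1$, (3.2) also gives $r^2\le C\lambda^{\alpha-1}$ almost everywhere. By Bernstein's inequality, each of $\|r\|_l^2$ and $\|r\|_n^2$ is at most $2\|r\|_2^2+Ct\lambda^{\alpha-1}/l$ with probability at least $1-e^{-t}$. □

The bound $\mathcal M\le M^2\tau$ is too weak to show any gain from the graph. We now replace $\tau$ by $\tau^2$.

**Proposition 4.3.** *Let $\tau_0=(2C_0+12)^{-2}$ and $\lambda^{-p}/l\le\tau\le\tau_0$. On an event $\Omega$ determined by the inputs, of probability at least $1-e^{-\tau l}$,*

$$T_l+\tau T_n+\lambda\preceq CA,\qquad \mathcal M\le C\tau^2.$$

*Proof.* Condition on the unordered collection of the $n$ inputs. The labeled inputs are then a uniform sample without replacement, and the set

$$\mathcal G=\{g:\tau\|g\|_n^2+\lambda\|g\|_K^2\le1\}$$

is fixed. By (3.1) it contains a $2$-net in the supremum norm with at most $\exp(C_0\lambda^{-p})\le e^{C_0\tau l}$ elements.

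A convex function of a sample sum has no larger mean without replacement than with replacement [10, Theorem 4]. Together with $e^{-a}\le1-a+a^2/2$ for $a\ge0$, this gives, for $g\in\mathcal G$,

$$E\exp\{\tau l(|g|_n-|g|_l)\}\le\exp\{l\tau^2\|g\|_n^2/2\}\le e^{\tau l/2}.$$

So, with probability at least $1-e^{-\tau l}$, we have $|g|_n-|g|_l\le C_0+3/2$ on the net, and hence $|g|_n-|g|_l\le C_0+6$ on $\mathcal G$. By homogeneity, for all $g\in\mathcal H_K$,

$$|g|_n^2\le2\|g\|_l^2+\frac1{2\tau_0}\big(\tau\|g\|_n^2+\lambda\|g\|_K^2\big).$$

Insert $\|g\|_n^2\le|g|_n^2+Q(g)/w$ and use $\tau\le\tau_0$ to absorb $|g|_n^2$. This gives $|g|_n^2\le C\|g\|_A^2$, and then $\tau\|g\|_n^2\le C\|g\|_A^2$ by (2.2). Finally,

$$|Q(f_\rho,g)|=\Big|\frac1{n^2}\sum_ig(x_i)\sum_jW_{ij}(f_\rho(x_i)-f_\rho(x_j))\Big|\le2M|g|_n\le C\|g\|_A.\qquad\square$$

## 5 Sample error and the upper bounds

### 5.1 Sample error

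We need the classical passage from entropy to eigenvalues (compare [18]), keeping track of the total mass.

**Lemma 5.1.** *For every finite measure $\nu$ and every $\mu>0$,*

$$\operatorname{tr}\big(T_\nu(T_\nu+\mu)^{-1}\big)\le C(\nu(X)/\mu)^p.$$

*Proof.* Let $\sigma_j>0$ be the $j$th largest eigenvalue of $T_\nu$. The image of $B_1$ in $L^2_\nu$ contains a $j$-dimensional ball of radius $\sqrt{\sigma_j}$. Covering it takes at least $2^j$ balls of half that radius. Thus $2^j\le\mathcal N\big(\frac12\sqrt{\sigma_j/\nu(X)}\big)$, and so $\sigma_j\le C\nu(X)j^{-1/p}$. The trace is at most $\int_0^\infty\min\{1,C\nu(X)a^{-1/p}/\mu\}\,da$, which has the stated size because $p<1$. □

Define

$$\Psi(\tau,\lambda)=\frac1{l\tau}\Big(\frac\tau{l\lambda}\Big)^q.$$

**Lemma 5.2.** *If $s<1$ and $0<\tau\le1$, then*

$$\frac1lE\operatorname{tr}\big(T(T_l+\tau T+\lambda)^{-1}\big)\le C\Big(\frac{\lambda^{-p}}l+\Psi(\tau,\lambda)\Big).$$

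*Proof.* Let $h(x)=\frac1l\langle K_x,(T_l+\lambda)^{-1}K_x\rangle_K$. Draw one more independent input $x_0$. For $0\le i\le l$ put

$$h_i=\Big\langle k_i,\Big(\sum_{0\le j\le l,\ j\ne i}k_j\otimes k_j+l\lambda\Big)^{-1}k_i\Big\rangle_K.$$

These variables are exchangeable, and $h_0=h(x_0)$. By the Sherman–Morrison formula, including the term $j=i$ changes $h_i$ to $h_i/(1+h_i)$. Lemma 5.1 for $\nu=\sum_{j=0}^l\delta_{x_j}$ thus gives $\sum_ih_i/(1+h_i)\le C\lambda^{-p}$. Consequently

$$E\min\{h_0,1\}\le C\lambda^{-p}/l.\tag{5.1}$$

Let $t\ge1$ and $I=\{i:h_i>t\}$. For $i\in I$, monotonicity of the inverse gives

$$\Big\langle k_i,\Big(\sum_{j\in I\setminus\{i\}}k_j\otimes k_j+tl\lambda\Big)^{-1}k_i\Big\rangle_K\ge h_i/t>1.$$

The preceding argument, applied to $\nu=\sum_{j\in I}\delta_{x_j}$, yields $|I|/2\le C(|I|/(tl\lambda))^p$. Hence $|I|\le C(tl\lambda)^{-q}$, and by exchangeability

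$$\operatorname{Prob}\{h_0>t\}\le Cl^{-1}(tl\lambda)^{-q}.\tag{5.2}$$

The quantity to be estimated is the expectation of

$$\frac1l\int_X\langle K_x,(T_l+\tau T+\lambda)^{-1}K_x\rangle_K\,d\rho_X(x).$$

Let $D=\{x:h(x)>1/\tau\}$. Since $q<1$, (5.1) and (5.2) show that $X\setminus D$ contributes at most

$$E\min\{h_0,1/\tau\}\le\frac{C\lambda^{-p}}l+\frac Cl\int_1^{1/\tau}(tl\lambda)^{-q}dt\le C\Big(\frac{\lambda^{-p}}l+\Psi(\tau,\lambda)\Big).$$

Let $\nu$ be the restriction of $\rho_X$ to $D$. Then $T_l+\tau T+\lambda\succeq\tau(T_\nu+\lambda/\tau)$. By Lemma 5.1, Jensen's inequality and (5.2), the set $D$ contributes at most

$$\frac C{l\tau}\Big(\frac{\tau\,E\rho_X(D)}\lambda\Big)^p\le\frac C{l\tau}\Big(\frac\tau{l\lambda}\Big)^{p(1+q)}=C\Psi(\tau,\lambda).\qquad\square$$

### 5.2 The error bounds

In the first bound the graph penalty is only a perturbation. Apart from logarithmic factors, its case $\tau=0$ is in [12].

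**Proposition 5.3.** *If $\lambda\ge1/l$ and $\tau\le\lambda^\alpha$, then $\mathcal R(\tau,\lambda)\le C(\lambda^\alpha+\lambda^{-p}/l)$. If also $1\le t\le l\lambda$, then for each $\rho\in\mathcal P$, with probability at least $1-4e^{-t}$,*

$$\|f_z-f_\rho\|_2^2\le C(\lambda^\alpha+t\lambda^{-p}/l).$$

*Proof.* For $\lambda>1$ use (3.3). Otherwise let $U=U_{\{1,\dots,l\}}$. By (4.1), $T+\lambda\preceq\Gamma A$ with $\Gamma=2+2U/(l\lambda)$. Thus $\|b\|_2^2\le2\Gamma(\mathcal D+M^2\tau)$, and Lemma 5.1 gives $\mathcal S\le C\Gamma\lambda^{-p}/l$. Both claims now follow from (3.2), Proposition 3.1, Lemma 4.1 and Proposition 4.2. □

In the second bound the graph penalty allows $\lambda$ to be far below $1/l$.

**Proposition 5.4.** *Let $s<1$, $u\ge l$, $\lambda\le1$ and $\lambda^{-p}/l\le\tau\le\min\{\tau_0,n\lambda\}$. Then*

$$\mathcal R(\tau,\lambda)\le C\big(\lambda^\alpha/\tau+\tau+\Psi(\tau,\lambda)\big).$$

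*Proof.* Let $U=U_{\{l+1,\dots,n\}}$, which is independent of the labeled sample. Since $u\ge n/2$ and $\tau\le n\lambda$, (4.1) gives $\tau T\preceq4\tau T_n+4U\lambda$. On the event $\Omega$ of Proposition 4.3 we therefore have

$$T_l+\tau T+\lambda\preceq C(1+U)A.$$

It follows that, on $\Omega$,

$$\|b\|_2^2\le\frac{C(1+U)}\tau(\mathcal D+\tau^2),\qquad \mathcal S\le\frac{C(1+U)}l\operatorname{tr}\big(T(T_l+\tau T+\lambda)^{-1}\big).$$

Take expectations, using Proposition 4.2 for the first bound, and independence and Lemma 5.2 for the second. Since $\lambda^{-p}/l\le\tau$, the contribution of $\Omega$ has the stated size. By (3.3), its complement contributes at most $C\lambda^{-1}\exp(-\lambda^{-p})\le C\lambda^\alpha$. □

## 6 Lower bounds and the exact learning rate

### 6.1 Lower bounds

Let $X_*=[0,1]^3$, with coordinates $\xi_1,\xi_2,\xi_3$, and let $a_j=j^{-1/(2q)}$. For $j\ge1$ choose a continuous function $\phi_j$ of $\xi_3$ alone, with values in $[0,a_j]$, which vanishes outside $(2^{-j},2^{1-j})$ and equals $a_j$ on a subinterval. Put

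$$K_*(\xi,\xi')=\xi_1\xi_1'+\xi_2\xi_2'+\sum_{j\ge1}\phi_j(\xi)\phi_j(\xi').$$

The series converges uniformly, so $K_*$ is a Mercer kernel. The functions $\xi_1,\xi_2,\phi_1,\phi_2,\dots$ form an orthonormal basis of its Hilbert space.

**Lemma 6.1.** *The kernel $K_*$ satisfies (3.1).*

*Proof.* The linear part of $B_1$ can be covered by $(1+C/\eta)^2$ balls of radius $\eta$. In $\sum d_j\phi_j$ with $\sum d_j^2\le1$, round each $a_jd_j$ toward zero to a multiple $\eta m_j$ of $\eta$. The uniform error is at most $\eta$. With $t=\eta^{-s}$, the integers $m_j$ satisfy $\sum_j(j/t)^{1/q}m_j^2\le t$. Put $\Theta(a)=\sum_{m\in\mathbb Z}e^{-am^2}$. The number of such sequences is at most

$$e^t\prod_{j\ge1}\Theta\big((j/t)^{1/q}\big)\le\exp\Big\{t+t\int_0^\infty\log\Theta(a^{1/q})\,da\Big\}.$$

The integral is finite, which proves the lemma. □

**Proposition 6.2.** *Let $K=K_*$, $l\ge32$ and $u\ge0$. There is $c>0$ such that $\mathcal R(\tau,\lambda)\ge c$ if $\max\{\tau,\lambda\}>1$, while for $\tau,\lambda\le1$ the ratio $\mathcal R(\tau,\lambda)/c$ is at least each of the following:*

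- (a) $\lambda^\alpha$;
- (b) $\lambda^{\alpha-1}/n$;
- (c) $\lambda^\alpha/\max\{l\lambda,\tau\}$, *if* $l\lambda\le1$;
- (d) $\tau$, *if* $\tau\ge l\lambda$;
- (e) $\min\{1,\lambda^{-p}/l\}$;
- (f) $\min\{1,\Psi(\theta,\lambda)\}$, *whenever* $\max\{\tau,l\lambda\}\le\theta\le1$.

*Proof.* Since $f_z$ is linear in the labels, we may assume $M=R=1$. By Hölder's inequality in the eigenbasis of $S_K$, every $f\in\mathcal H_K$ equals $S_K^{\alpha/2}g$ in $L^2_{\rho_X}$ for some $g$ with $\|g\|_2\le\|f\|_2^{1-\alpha}\|f\|_K^\alpha$. This shows that all the distributions below belong to $\mathcal P$.

In Steps 1–3 the inputs lie in the plane $\xi_3=0$, whose points we write as pairs. Then $f_z=c_1\xi_1+c_2\xi_2$. If the atom $P_i$ occurs $n_i$ times among the $n$ inputs, then

$$\tau Q(f)=\sum_{i<j}\gamma_{ij}(f(P_i)-f(P_j))^2,\qquad\gamma_{ij}=\tau W(P_i,P_j)n_in_j/n^2.$$

*Step 1: (a) and the case $\lambda>1$.* Let $a=\min\{1,\lambda\}$. Put all the mass at $(\sqrt a,0)$, with $y=a^{\alpha/2}$. The fitted value is $ya/(a+\lambda)\le y/2$, so the error is at least $a^\alpha/4$. From now on $\lambda\le1$.

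*Step 2: (b) and (c).* Give $P_1=(h,\sqrt\lambda)$ mass $1-m$ and $P_2=(1,0)$ mass $m$. Let $y=\lambda^{(\alpha-1)/2}\xi_2$. Suppose that no labeled input equals $P_2$, and that $\gamma:=\gamma_{12}$ satisfies $\gamma+\lambda\le h^2\le1$. In the variables $F=f(P_1)$ and $c_1$, the objective (2.1) is

$$(F-\lambda^{\alpha/2})^2+\gamma(F-c_1)^2+\lambda c_1^2+(F-hc_1)^2.$$

For fixed $F$ it is minimized at $c_1=F(\gamma+h)/(\gamma+\lambda+h^2)$. The last three terms then equal $\omega F^2$ with $0\le\omega\le1+\gamma\le2$. So the minimizer has $F\ge\lambda^{\alpha/2}/3$ and $c_1\ge F/(2h)$. The error is at least

$$mc_1^2\ge m\lambda^\alpha/(36h^2).$$

For (b), take $m=1/(2n)$ and $h^2=\lambda$. With probability at least $1/2$, no input equals $P_2$. For (c), take $m=1/(4l)$ and $h^2=\lambda+\tau/l$. By Markov's inequality, with probability at least $1/2$ no labeled input equals $P_2$ and $n_2\le n/l$. In both cases the suppositions above hold.

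*Step 3: (d) and the case $\tau>1$.* Give $P_1=(1,0)$, $P_2=(0,h)$ and $P_3=(0,1)$ the masses $1/2$, $1/2-m$ and $m$, where $m\le1/(4l)$. Let $y=\xi_1$. By the inequalities of Markov and Hoeffding, with probability at least $1/4$ no labeled input comes from the third atom, $n_3\le n/l$, and $n_1,n_2\ge n/4$. On this event, differentiating (2.1) in $c_2$ gives

$$c_2=\zeta c_1,\qquad\zeta=\frac{\gamma_{12}h+\gamma_{13}}{(\pi+\gamma_{12})h^2+\gamma_{13}+\gamma_{23}(1-h)^2+\lambda},$$

where $\pi$ is the fraction of labeled inputs at $P_2$.

If $l\lambda\le\tau\le1$, take $m=1/(4l)$ and $h^2=\tau/l$. The numerator is at least $\tau wh/16$, and the denominator is at most $4\tau/l$. Hence $m\zeta^2\ge c\tau$, and the error is at least

$$\tfrac12(c_1-1)^2+c\tau c_1^2\ge c'\tau.$$

If $\tau>1$, omit the third atom and take $m=0$, $h=1$. Then $\zeta\ge\gamma_{12}/(2+\gamma_{12})\ge c$, so the error $\frac12(c_1-1)^2+\frac12\zeta^2c_1^2$ is at least a positive constant.

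*Step 4: (e) and (f).* Let $1\le J\le l$ be an integer, and let $\theta>0$ satisfy

$$\tau\le\theta\le l/J,\qquad\mu:=\theta a_J^2/l\ge\lambda.$$

For $j\le J$ choose distinct points $P_j,P_j'$ on the third axis with $\phi_j(P_j)^2=\mu J$ and $\phi_j(P_j')=a_J$. This is possible because $\mu J\le a_J^2\le a_j^2$. Give them the masses $1/(2J)$ and $1/(2l)$, and put the remaining mass at the origin. Let $y$ be a uniform random sign independent of $x$, so that $f_\rho=0$.

The operators $T$ and $T_l$ are diagonal in our basis, and $\|\phi_j\|_2^2=\frac\mu2(1+1/\theta)$. Since $\langle A^{-1}\phi_j,\phi_j\rangle_K\ge\|\phi_j\|_A^{-2}$,

$$E\big(\langle f_z,\phi_j\rangle_K^2\mid x_1,\dots,x_n\big)=\frac1l\|A^{-1}\phi_j\|_l^2\ge\frac{\|\phi_j\|_l^2}{l\,\|\phi_j\|_A^4}.$$

Let $G_j$ be the event that no labeled input equals $P_j'$ and at least $l/(4J)$ of them equal $P_j$. The first condition has probability at least $1/2$. Given it, the count at $P_j$ is binomial with mean at least $l/(2J)\ge1/2$. The Paley–Zygmund inequality gives $\operatorname{Prob}(G_j)\ge1/24$.

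On $G_j$ we have $\|\phi_j\|_l^2\ge\mu/4$. Also, by (2.2) and $\tau\le\min\{1,\theta\}$,

$$E\big(1_{G_j}\|\phi_j\|_A^2\big)\le\mu/2+\tau\|\phi_j\|_2^2+\lambda\le3\mu.$$

Jensen's inequality conditional on $G_j$ now gives $E\langle f_z,\phi_j\rangle_K^2\ge c/(l\mu)$. Multiplying by $\|\phi_j\|_2^2$ and summing, we obtain

$$E\|f_z\|_2^2\ge c\,\frac Jl\Big(1+\frac1\theta\Big).$$

For (e), take $J=\lfloor\min\{l,\lambda^{-p}\}\rfloor$ and $\theta=l/J$, so that $\mu=J^{-1/p}\ge\lambda$. For (f), take $J=\lfloor\min\{l,(\theta/(l\lambda))^q\}\rfloor$, so that $\mu=\theta J^{-1/q}/l\ge\lambda$. □

### 6.2 The exact learning rate

We can now prove the main result. The quantities $\epsilon_0,\epsilon_1,\epsilon_2$ and $\beta$ were defined in Section 1.

**Theorem 6.3.** *Let $0<\alpha\le1$, $0<s<2$ and $0<w\le W\le1$.*

(i) *For every kernel satisfying (3.1), and all $l\ge1$ and $u\ge0$,*

$$\inf_{\tau,\lambda}\mathcal R(\tau,\lambda)\le C\min\{\epsilon_1,\epsilon_2\}.$$

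*If $\epsilon_2<\epsilon_1$, the bound holds for $\tau=\epsilon_2$ and $\lambda=\epsilon_2^{2/\alpha}$. Otherwise it holds for $\lambda=\epsilon_1^{1/\alpha}$ and any $\tau\le\epsilon_1$.*

(ii) *For $K=K_*$, and all $l\ge32$ and $u\ge0$,*

$$\inf_{\tau,\lambda}\mathcal R(\tau,\lambda)\ge c\min\{\epsilon_1,\epsilon_2\},\qquad\inf_\lambda\mathcal R(0,\lambda)\ge c\,\epsilon_1.$$

(iii) *In the setting of* (i)*, let $\rho\in\mathcal P$, $0<\delta<1$, $\tau\le\epsilon_1$ and $\lambda=\epsilon_1^{1/\alpha}\log(4/\delta)$. Then $\|f_z-f_\rho\|_2^2\le C\epsilon_1\log(4/\delta)$ with confidence $1-\delta$.*

*Proof.* For $0<\epsilon\le1$ put $\lambda_\epsilon=\epsilon^{2/\alpha}$, and consider the three conditions

$$\lambda_\epsilon^{-p}/l\le\epsilon,\qquad\Psi(\epsilon,\lambda_\epsilon)\le\epsilon,\qquad\epsilon\le n\lambda_\epsilon.\tag{6.1}$$

They are equivalent, respectively, to

$$l\epsilon^{1+s/\alpha}\ge1,\qquad l\epsilon^{2-3s/2+s/\alpha}\ge1,\qquad n\epsilon^{2/\alpha-1}\ge1.$$

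The larger of the first two exponents is $1/\beta$. So (6.1) holds if and only if $\epsilon\ge\epsilon_2$.

Proposition 5.3 gives (iii) and the bound $C\epsilon_1$ in (i). Suppose $\epsilon_2<\epsilon_1$. Since $l^{-\beta}\ge\epsilon_0$, we have $\epsilon_1=l^{-\alpha}$, $\beta>\alpha$ and $n>l^{2-\alpha}$. In particular $\alpha+s<1$. For $l$ larger than a constant it follows that $u\ge l$ and $\epsilon_2\le\tau_0$. By (6.1), Proposition 5.4 applies with $\tau=\epsilon_2$ and $\lambda=\lambda_{\epsilon_2}$, and gives the bound $C\epsilon_2$. For the remaining bounded values of $l$, use (3.3) and $\epsilon_2\ge l^{-\beta}$. This proves (i).

For (ii), fix $\tau,\lambda$ and put $\epsilon=\mathcal R(\tau,\lambda)/c$, with $c$ from Proposition 6.2. We may assume $\epsilon<1$, so that $\tau,\lambda\le1$. Items (a) and (e) give $\epsilon\ge\epsilon_0$.

Suppose first that $\tau<l\lambda$. Then $\epsilon\ge l^{-\alpha}$, by (a) if $\lambda\ge1/l$ and by (c) otherwise. Hence $\epsilon\ge\epsilon_1$. This case includes $\tau=0$.

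Suppose next that $\tau\ge l\lambda$. By (d) and (c), $\tau\le\epsilon$ and $\lambda^\alpha\le\epsilon\tau\le\epsilon^2$, so $\lambda\le\lambda_\epsilon$. Apply (e), then (f) with $\theta=\epsilon$, and then (b). Each of these expressions is nonincreasing in $\lambda$, so we obtain the three conditions (6.1). Hence $\epsilon\ge\epsilon_2$. □

Thus, in the worst case, LapRLS has a strictly better order than RLS as $l\to\infty$ if and only if

$$\alpha+s+\alpha(1-3s/2)_+<1\qquad\text{and}\qquad u/l^{2-\alpha}\to\infty.$$

A Gaussian kernel $K$ satisfies (3.1) for every $s>0$. For such a kernel, LapRLS with polynomially many unlabeled points achieves every exponent below $1/2$, however small $\alpha$ is.

### 6.3 A subgraph attaining the minimax rate

When $\alpha+s/2<1$, the rate in Theorem 6.3 is slower than $\epsilon_0$. This loss can be removed by keeping only the edges that meet points of large leverage. Put

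$$\tau=1,\qquad\lambda=\max\{\epsilon_0^{1/\alpha},1/n\},\qquad H=l\epsilon_0^{p/(1+p)}.$$

Starting with $I_0=\{1,\dots,n\}$, define

$$V_k=\frac1n\sum_{i\in I_k}K_{x_i}\otimes K_{x_i},\qquad I_{k+1}=\{i\in I_k:\langle K_{x_i},(V_k+\lambda)^{-1}K_{x_i}\rangle_K>H\}.$$

These sets can be computed from the Gram matrix. Keep the weight $W_{ij}$ if $i\in I_2$ or $j\in I_2$, and replace it by $0$ otherwise.

**Theorem 6.4.** *Assume (3.1) and $n\le l^{2/s}$. The scheme (2.1) on this subgraph satisfies*

$$\sup_{\rho\in\mathcal P}E\|f_z-f_\rho\|_2^2\le C(\epsilon_0+n^{-\alpha}).$$

*For $K=K_*$, every estimator has worst-case expected error at least $c\epsilon_0$. Every estimator with values in the span of $k_1,\dots,k_n$, and so LapRLS with any graph and any tuning, has worst-case expected error at least $c(\epsilon_0+n^{-\alpha})$.*

The condition $n\le l^{2/s}$ costs nothing. The rate $\epsilon_0$ is reached at $n\ge l^{2/(2\alpha+s)}$, and surplus unlabeled points can be discarded.

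*Proof.* By (3.3) we may assume that $l$ is large in the upper bound. Let $m_k=|I_k|/n$. Lemma 5.1 gives $Hm_{k+1}\le C(m_k/\lambda)^p$. Since $\lambda^{-p}/l\le\epsilon_0$, this implies $m_{k+1}\le Cm_k^p\epsilon_0^{1/(1+p)}$. Therefore

$$m_2\le C\epsilon_0,\qquad\mathcal M\le Q(f_\rho)\le4M^2m_2\le C\epsilon_0.$$

We use the following matrix Chernoff bound [19, Theorem 2.2]. Suppose that a finite family of positive semidefinite $d\times d$ matrices has the identity as its average, and that all norms are at most $B$. Then the average of $l$ members drawn without replacement has least eigenvalue at least $1/2$, except with probability $de^{-l/(8B)}$.

Condition on the unordered inputs. For $k=0,1$ apply this bound, on the span of the $K_{x_i}$, to

$$(V_k+\lambda)^{-1/2}\big(1_{\{i\in I_k\setminus I_{k+1}\}}K_{x_i}\otimes K_{x_i}+V_{k+1}+\lambda\big)(V_k+\lambda)^{-1/2},\qquad i\le n.$$

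These operators average to the identity, and their norms are at most $H+1\le2H$. Except with probability $2ne^{-l/(16H)}$, we get $V_k+\lambda\preceq2(T_l+V_{k+1}+\lambda)$ for $k=0,1$. Hence

$$T_n+\lambda\preceq6(T_l+V_2+\lambda).$$

Let $\bar g$ be the mean of $g$ over the $n$ inputs. Then $Q(g)\ge\frac w{2n}\sum_{i\in I_2}(g(x_i)-\bar g)^2$, so

$$\langle V_2g,g\rangle_K\le4Q(g)/w+2m_2\|g\|_n^2.$$

For large $l$ we have $m_2\le1/24$, and the last two displays give $T_n+\lambda\preceq CA$. By (4.1) and $\lambda\ge1/n$,

$$T+\lambda\preceq C(1+U_{I_0})A.$$

Propositions 3.1 and 4.2 and Lemma 5.1 now bound the contribution of this event by $C(\lambda^\alpha+\epsilon_0)$. By (3.3), its complement contributes at most $Cn^2e^{-l/(16H)}$. This is at most $C\epsilon_0$, because $l/H$ is a positive power of $l$.

For the lower bounds we may again take $M=R=1$. The bound $c\epsilon_0$ follows by the usual hypercube argument. Let $J=\lceil l^{p/(\alpha+p)}\rceil$, and let $\rho_X$ be uniform on points $P_1,\dots,P_J$ of the third axis with $\phi_j(P_j)=a_J$. Then $S_K$ is $J^{-1/p}$ times the identity. Take $y\in\{-1,1\}$ and $f_\rho(P_j)=\pm a$, where $a^2=J^{-\alpha/p}/4$. All $2^J$ such distributions lie in $\mathcal P$. The laws of the sample for two sign patterns differing in one place have Kullback–Leibler divergence at most $4la^2/J\le1$. By Assouad's lemma [20, Theorem 2.12], every estimator gets a fixed fraction of the signs wrong in expectation for some pattern. Its risk is then at least $ca^2\ge c'\epsilon_0$.

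Finally, take the distribution of Step 2 in Proposition 6.2 with $h^2=\lambda=1/n$ and $m=1/(2n)$. With probability at least $1/2$ all inputs equal $P_1$. Every multiple $f$ of $K_{P_1}$ satisfies $f(P_2)=F/(2h)$, where $F=f(P_1)$. Its error is therefore at least $\frac12(F-n^{-\alpha/2})^2+F^2/8\ge cn^{-\alpha}$. □

We close with the scope of these results. The rates faster than $\epsilon_1$ are proved in expectation, so Markov's inequality gives confidence $1-\delta$ at the cost of a factor $1/\delta$. The lower bound of Theorem 6.3 concerns the scheme (2.1) with parameters chosen before sampling, as in [4], and does not apply to truncated estimators. It is attained by one fixed kernel for each $s$, and other kernels may admit faster rates. The exact rate for Sobolev kernels, and the effect of a graph bandwidth that shrinks with $n$, are not determined here.

## References

1. Belkin M, Niyogi P, Sindhwani V. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. J Mach Learn Res, 2006, 7: 2399–2434
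2. Blanchard G, Krämer N. Optimal learning rates for kernel conjugate gradient regression. arXiv:1009.5839, 2010
3. Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford: Oxford University Press, 2013
4. Cao Y, Chen D R. Generalization errors of Laplacian regularized least squares regression. Sci China Math, 2012, 55: 1859–1868
5. Caponnetto A. Optimal rates for regularization operators in learning theory. Technical report, MIT, 2006
6. Caponnetto A, De Vito E. Optimal rates for the regularized least-squares algorithm. Found Comput Math, 2007, 7: 331–368
7. Cohen M B, Lee Y T, Musco C, et al. Uniform sampling for matrix approximation. In: Innovations in Theoretical Computer Science, 2015, 181–190
8. Fischer S, Steinwart I. Sobolev norm learning rates for regularized least-squares algorithms. J Mach Learn Res, 2020, 21(205): 1–38
9. Guo Z C, Lin S B, Shi L. Distributed learning with multi-penalty regularization. Appl Comput Harmon Anal, 2019, 46: 478–499
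10. Hoeffding W. Probability inequalities for sums of bounded random variables. J Amer Statist Assoc, 1963, 58: 13–30
11. Lafferty J, Wasserman L. Statistical analysis of semi-supervised regression. In: Advances in Neural Information Processing Systems, 2007, 801–808
12. Lin J, Rudi A, Rosasco L, Cevher V. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. Appl Comput Harmon Anal, 2020, 48: 868–890
13. Mourtada J, Rosasco L. An elementary analysis of ridge regression with random design. C R Math, 2022, 360: 1055–1063
14. Murata T, Suzuki T. Gradient descent in RKHS with importance labeling. arXiv:2006.10925, 2020
15. Rastogi A, Sampath S. Manifold regularization based on Nyström type subsampling. arXiv:1710.04872, 2017
16. Rudelson M. Random vectors in the isotropic position. J Funct Anal, 1999, 164: 60–72
17. Schuurmans D, Southey F. Metric-based methods for adaptive model selection and regularization. Machine Learning, 2002, 48: 51–84
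18. Steinwart I, Hush D, Scovel C. Optimal rates for regularized least squares regression. In: Conference on Learning Theory, 2009
19. Tropp J A. Improved analysis of the subsampled randomized Hadamard transform. Adv Adapt Data Anal, 2011, 3: 115–126
20. Tsybakov A B. Introduction to Nonparametric Estimation. New York: Springer, 2009
21. Vaškevičius T, Zhivotovskiy N. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020
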